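# Near-best rational approximation of Markov functions in finite precision arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to compute a rational approximant of a Markov function $f$ on a compact interval to the right of its singularities, starting from values of $f$ with relative error $\eta$ on a sufficiently fine grid. Let $E_m$ be the error of best relative approximation of type $[m-1|m]$, and let $u$ be the machine precision. We give an algorithm which, in the standard model of floating point arithmetic, returns a rational function with at most $m$ poles and relative error $\mathcal O(m^2(E_m+\eta+mu))$, as soon as this quantity is small. The hidden constant depends neither on $f$ nor on the interval. The algorithm interpolates by a Schur type variant of Thiele's continued fraction, and selects its nodes by increasing a volume attached to this nonlinear interpolation problem. The output is a Stieltjes continued fraction with positive coefficients. We show that it can be evaluated stably at a symmetric positive definite matrix, in any matrix arithmetic whose individual operations are normwise stable.

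## 1. Introduction and statement of the results

Many matrix functions $f(A)$, among them fractional powers and the logarithm, are computed by replacing a Markov function

$$f(x)=\int\frac{d\mu(s)}{x-s},\qquad \mu\ge0,\quad \operatorname{supp}(\mu)\subset(-\infty,0]\ \text{ infinite},\tag{1.1}$$

by a rational function which is accurate on an interval $[c,d]\subset(0,\infty)$ containing the spectrum of $A$. After a shift of the variable we may suppose that $d\ge2c$. Let $\mathcal R_{k,m}$ be the set of real rational functions with numerator degree $\le k$ and denominator degree $\le m$. The benchmark for an approximant with $m$ poles is

$$E_m=\inf_{r\in\mathcal R_{m-1,m}}\|1-r/f\|_{L^\infty([c,d])}.$$

Beckermann, Bisch and Luce [BBL22] distinguish three errors: that of the exact rational interpolant, that of the interpolant obtained in finite precision, and that of its computed value at $A$. For the first they prove a bound which implies $E_m\le8\rho^{2m}/(1-2\rho^{2m})^2$ if $2\rho^{2m}<1$ [BBL22, Corollary 2.4]. Here $\rho\le\exp(-\pi^2/\log(16d/c))$, see [BT19]. For the second they show that Thiele's continued fraction with increasing nodes is backward stable as long as its computed coefficients are positive [BBL22, Theorem 3.3], which sharpens a result of Graves-Morris [GM80]. This controls the error at the nodes only. That positivity survives until the approximant is accurate, and that the error is then small on the whole interval, is supported by experiments [BBL22, Remark 3.4 and Example 3.5]. At ill-conditioned matrix arguments, their Thiele fractions lose much of their accuracy.

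The situation is similar for other methods. The barycentric Remez algorithm [FNTB18] often succeeds in double precision where earlier codes needed many more digits, but we know of no proof that it must. Denisov and Yattselev [DY26] prove geometric convergence of the AAA algorithm [NST18] for Markov functions in exact arithmetic. For the greedy Thiele method of Salazar Celis [Sal24], Driscoll and Zhou [DZ25] point out that stability is observed but unproved. The error analysis of Haut and Beylkin [HB12], which concerns the reduction of a given rational function, rests on assumptions about certain minors and spectral gaps. Finally, noise in the data does create spurious poles in rational interpolants of Markov functions [DM26].

We prove that a near-best approximant can be computed in the working precision, with no assumption on the regularity of $\mu$ and no loss of accuracy as $d/c$ grows. It is returned as a *positive Stieltjes fraction*

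$$r(x)=a_0+\cfrac{1}{a_1x+\cfrac{1}{a_2+\cfrac{1}{a_3x+\cdots}}}\tag{1.2}$$

with finitely many coefficients $a_j>0$, where $a_0$ may be absent.

For $a,b>0$ we write $\operatorname{dist}(a,b)=|\log(a/b)|$. We use the standard model of floating point arithmetic [Hig02], in the form that each operation $+,-,\times,/$ returns the exact result times $e^\delta$ with $|\delta|\le u$. As usual, this disregards overflow and underflow. The letter $C$ and the symbol $\mathcal O$ always refer to absolute constants.

**Theorem 1.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $f$ be as in (1.1), $0<2c\le d<\infty$, $m\ge1$ and $0<\tau\le1$. Let $\mathbb E\subset[c,d]$ be a set of $N$ machine numbers which contains $c$ and $d$, and in which neighboring points satisfy*

$$\operatorname{dist}(x,x')\le\frac1{10\max\{2m+1,\ell^2\}},\qquad \ell=\lceil\log(10^4/\tau)\rceil .\tag{1.3}$$

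*Let machine numbers $y(x)>0$ with $\operatorname{dist}(y(x),f(x))\le\eta$ be given for $x\in\mathbb E$, and suppose that*

$$\tau\ge C_0\,m^2\,(E_m+\eta+mu).\tag{1.4}$$

*Then Algorithm 4.1, executed with machine precision $u$, does not break down and stops after $\mathcal O(Nm^3\ell)$ operations. It returns at most $2m$ coefficients of a positive Stieltjes fraction $r\in\mathcal R_{m,m}$ with $\operatorname{dist}(r,f)\le\tau/3$ on $[c,d]$. In particular,*

$$\|1-r/f\|_{L^\infty([c,d])}\le\tau .$$

Condition (1.3) asks for only $N=\mathcal O((m+\ell^2)\log(d/c))$ samples. One need not know $E_m$: in Corollary 4.6 we obtain, for given $m$, the error $\mathcal O(m^2(E_m+\eta+mu))$ by trying several values of $\tau$. The comparison is with the best approximation of the given $f$, which can be far better than the worst case rate $\rho^{2m}$. To our knowledge, this is the first guarantee of near-best accuracy for a free-pole rational approximation algorithm which includes all rounding errors and involves no condition number.

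Theorem 5.1 deals with the third error. If each sum, scaling and inversion of matrices is carried out with normwise accuracy $\omega$, then evaluating $r$ at a symmetric matrix $A$ with spectrum in $[c,d]$ adds a relative error $\mathcal O(m\operatorname{cond}(A)\,\omega)$, provided that this is small.

The main idea comes from the maximal volume principle for low rank approximation of matrices [GE96, GT01]. Although rational interpolation is nonlinear, it has an exact volume, which is independent of the order of the nodes and obeys inequalities like those of a determinant. We introduce it in §2. In §3 we show that a node set of locally maximal volume is well conditioned. The algorithm and the proof of Theorem 1.1 are given in §4, and §5 is devoted to matrix arguments.

## 2. An interpolating continued fraction and its volume

Thiele's fraction is not suited to nodes in arbitrary order. For instance, with first node $d$ it writes $x+1$ as $(d+1)+(x-d)/1$, and rounding the first coefficient may cause a relative error of size $du/2$ at $x=1$. We use instead a Schur–Nevanlinna step, which in the variable $\sqrt x$ is the transformation of Richards [Ric47]. Reductions of this kind are classical, see [KN77], and also [Gra21] for their use with measured data and [Der26] for the link between the schemes of Thiele and Schur. In §2.1 we derive the form that we need.

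### 2.1 The continued fraction

Let $\mathcal S$ be the set of functions $\phi(x)=a+\int_{[0,\infty)}\frac{d\nu(s)}{x+s}\not\equiv0$ with $a\ge0$ and $\nu\ge0$. Let $\mathcal S_*$ be the subset of non-rational functions, which contains (1.1). On $(0,\infty)$, each $\phi\in\mathcal S$ is positive and nonincreasing, and $x\phi(x)$ is nondecreasing. Moreover [SSV12, Chapter 7],

$$\phi\in\mathcal S\quad\Longrightarrow\quad 1/(x\phi(x))\in\mathcal S .\tag{2.1}$$

For $z,w,x>0$ and $t\in[0,\infty]$ define

$$S_{z,w}(x;t)=w\,\frac{t+z/x}{t+1},\qquad B_z(x;t)=\frac{\partial\log S_{z,w}}{\partial\log t}=\frac{t\,(x-z)}{(xt+z)(t+1)} .\tag{2.2}$$

Since $|B_z|<1$, the map $t\mapsto S_{z,w}(x;t)$ does not increase $\operatorname{dist}$.

**Lemma 2.1.** *If $g\in\mathcal S$, $g\equiv0$ or $g\equiv\infty$, then $S_{z,w}(x;g(x))\in\mathcal S$. Conversely, if $f\in\mathcal S_*$ and $w=f(z)$, then $f(x)=S_{z,w}(x;g(x))$ for a unique $g\in\mathcal S_*$.*

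*Proof.* We have $S_{z,w}(x;g)=w-(x-z)\phi$ with $\phi=w/(x(1+g))$. If $\phi=\int d\nu(s)/(x+s)$ with total mass $\|\nu\|\le w$, then

$$w-(x-z)\phi(x)=w-\|\nu\|+\int\frac{(z+s)\,d\nu(s)}{x+s}.$$

For $g\in\mathcal S$, the function $\phi$ has this form by (2.1) and $x\phi\le w$. The cases $g\equiv0,\infty$ are obvious.

Conversely, any $f\in\mathcal S_*$ with $f(z)=w$ equals the right-hand side, with $\nu$ obtained by dividing the measure of $f$ by $z+s$. The function $w/(x\phi)$ lies in $\mathcal S$ and tends to $w/\|\nu\|\ge1$ at infinity. Hence $g=w/(x\phi)-1$, which cannot be rational, lies in $\mathcal S_*$. ∎

Let $Z=\{z_1,\dots,z_n\}$ be distinct positive nodes. We write $Z+x$ and $Z-z$ for adding and removing a point. For parameters $w_1,\dots,w_n>0$, composition in the variable $t$ gives

$$R_Z(x;t)=S_{z_1,w_1}\circ\dots\circ S_{z_n,w_n}(t)=\frac{M_{11}t+M_{12}}{M_{21}t+M_{22}},\qquad M=\prod_{k=1}^n\begin{pmatrix}w_k&w_kz_k/x\\1&1\end{pmatrix}.$$

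We put $r^0=R_Z(\cdot\,;0)$ and $r^\infty=R_Z(\cdot\,;\infty)$. For $n\ge1$ these functions lie in $\mathcal S$, and so does

$$h=M_{22}/M_{21}.\tag{2.3}$$

Indeed, $h=1$ for $n=1$, and a further step replaces $h$ by $S_{z,1}(x;h/w)$.

By induction, $M_{11},M_{12},M_{21},M_{22}$ are polynomials in $1/x$ with nonnegative coefficients, of degrees $\lfloor n/2\rfloor$, $\lceil n/2\rceil$, $\lceil n/2\rceil-1$, $\lfloor n/2\rfloor$, and $M_{12}$ has no constant term. In particular, $r^0\in\mathcal R_{m-1,m}$ if $n=2m$.

The value $R_Z(z_k;t)$ does not depend on $t$. We call positive data $y$ *admissible on $Z$* if $R_Z(z_k;t)=y(z_k)$ for all $k$, for suitable positive parameters. These parameters are then unique, and are given by

$$t_0(x)=y(x),\qquad w_k=t_{k-1}(z_k),\qquad t_k(x)=\frac{w_kz_k/x-t_{k-1}(x)}{t_{k-1}(x)-w_k}\quad(x\neq z_1,\dots,z_k).\tag{2.4}$$

By Lemma 2.1, the values of any $f\in\mathcal S_*$ are admissible, and $f(x)=R_Z(x;g(x))$ with $g\in\mathcal S_*$. We call $g$ the *tail* of $f$ with respect to $Z$.

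Multiplying out two matrices, one checks that

$$S_{z,w}\circ S_{z',w'}(t)=S_{z',v}\circ S_{z,v'}(\theta t),\qquad v'=\frac{w'z'}z,\quad\theta=\frac{w'+1}{v'+1},\quad v=\frac{wz}{\theta z'} .$$

The factor $\theta$ can be absorbed in the next parameter, if there is one. Hence admissibility, $r^0$ and $r^\infty$ do not depend on the order of the nodes, and reordering multiplies the tail by a constant.

Let $y$ be admissible on $Z$ and $x\notin Z$. Then $R_Z(x;\cdot)$ maps $(0,\infty)$ onto the open interval $I_Z(x)$ with end points $r^0(x)$ and $r^\infty(x)$. By (2.2), its derivative has the sign of $\prod_k(x-z_k)$. The data are admissible on $Z+x$ if and only if $y(x)\in I_Z(x)$. This gives the link with best approximation.

**Lemma 2.2.** *The values of a function $r\in\mathcal R_{m-1,m}$ at $2m+1$ nodes are never admissible.*

*Proof.* Otherwise $r$ agrees at the first $2m$ nodes with the corresponding $r^0\in\mathcal R_{m-1,m}$, and hence $r=r^0$. The last value is then an end point of the open interval in which it should lie. ∎

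### 2.2 Pivots and volumes

If $y$ is admissible on $Z+x$, we define the *pivot* at $x$ as the modulus of $\partial\log R_Z/\partial\log t$ at $t=t_n(x)$. Thus $J_\emptyset=1$, and for $Z\ne\emptyset$

$$J_Z(x)=\prod_{k=1}^n|B_{z_k}(x;t_k(x))|=\frac{|y-r^0|\,|r^\infty-y|}{y\,|r^\infty-r^0|}(x).\tag{2.5}$$

Otherwise we put $J_Z(x)=0$. The pivot measures the relative distance of $y(x)$ from the ends of $I_Z(x)$. Inside this interval, its derivative with respect to $\log y(x)$ is $(r^0r^\infty/y-y)/|r^\infty-r^0|\in[-1,1]$. This has two consequences when only the value $y(x)$ is changed, to $\tilde y(x)$ at distance $\delta$:

$$|\tilde J_Z(x)-J_Z(x)|\le\delta,\tag{2.6}$$

$$0<\delta\le\tfrac12J_Z(x)\quad\Longrightarrow\quad\tilde y(x)\in I_Z(x)\ \text{ and }\ \operatorname{dist}(\tilde t_n(x),t_n(x))\le2\delta/J_Z(x).\tag{2.7}$$

The *volume* of $Z$ and the pivots of its nodes are

$$V(Z)=\prod_{k=1}^nJ_{\{z_1,\dots,z_{k-1}\}}(z_k),\qquad p_z=J_{Z-z}(z)\quad(z\in Z).$$

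They are unchanged if all data are multiplied by a constant. We have $0\le V(Z)\le1$, and $V(Z)>0$ if and only if the data are admissible on $Z$. The classical reading of Schur's algorithm as a Cholesky factorization identifies $V$ with a normalized Pick determinant. Put

$$K_y(x,x')=\frac{\sqrt x\,y(x)+\sqrt{x'}\,y(x')}{\sqrt x+\sqrt{x'}},\qquad P_y(x,x')=\frac{K_y(x,x')}{\sqrt{y(x)y(x')}},\qquad T(x,x')=\frac{|\sqrt x-\sqrt{x'}|}{\sqrt x+\sqrt{x'}} .$$

**Lemma 2.3.** *For admissible data, the matrix $(P_y(z_i,z_k))$ is positive definite, with determinant $V(Z)\prod_{i<k}T(z_i,z_k)$. Hence, for all positive data, $V(Z)$ is independent of the order of the nodes, and $V(Z+x)=V(Z)J_Z(x)$.*

*Proof.* By scaling we may suppose that $z_1=w_1=1$. Let $g=t_1$. Inserting $y=(g+1/x)/(g+1)$ gives

$$K_y(x,x')-K_y(x,1)K_y(1,x')=\beta(x)\beta(x')K_g(x,x'),\qquad\beta(x)=\frac{1-x^{-1/2}}{1+g(x)},$$

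and $\beta(x)^2g(x)/y(x)=T(x,1)\,|B_1(x;g(x))|$. Therefore the determinant for $y$ on $Z$ equals the determinant for $g$ on $Z-z_1$, multiplied by $\prod_{k>1}T(z_k,z_1)|B_{z_1}(z_k;g(z_k))|$. The formula follows by induction from (2.5), and it shows that all leading minors are positive. ∎

The next two inequalities replace those of Fischer and Plücker for minors.

**Lemma 2.4.** *For the values of $f\in\mathcal S_*$ and distinct points $x,z,z'\notin Y$, we have $J_{Y+z}(x)\le J_Y(x)\le1$ and*

$$V(Y+x)\,V(Y+z+z')\le2\,V(Y+z+x)\,V(Y+z')+2\,V(Y+z'+x)\,V(Y+z).\tag{2.8}$$

*Proof.* The first claim follows from (2.5). For the second, let $g$ be the tail with respect to $Y$, and let $b(x,x')$ be the volume of $\{x,x'\}$ for the data $g$. By (2.5), $V(Y+x+x')=V(Y)J_Y(x)J_Y(x')b(x,x')$. So we have to show that

$$b(z,z')\le2b(z,x)+2b(z',x).$$

We have $b(z,x)=|B_z(x;g_1(x))|$, where $g_1\in\mathcal S$ is the tail of $g$ with respect to $\{z\}$. This equals

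$$\frac1{1+g_1}\cdot\frac{xg_1}{xg_1+z}\cdot\Bigl(1-\frac zx\Bigr)\quad\text{for }x>z,\qquad\frac{g_1}{1+g_1}\cdot\frac z{xg_1+z}\cdot\Bigl(1-\frac xz\Bigr)\quad\text{for }x<z .$$

No factor decreases when $x$ moves away from $z$. The same holds for $z'$, which settles the case where $x$ is not between $z$ and $z'$.

By Lemma 2.3, $P_g$ is the Gram matrix of three unit vectors attached to $x,z,z'$, and $\sqrt{bT}=\sqrt{1-P_g^2}$ is the distance between the corresponding orthogonal projectors. It thus satisfies the triangle inequality. If $x$ is between $z$ and $z'$, then $T(z,x)$ and $T(z',x)$ are at most $T(z,z')$. We get $\sqrt{b(z,z')}\le\sqrt{b(z,x)}+\sqrt{b(z',x)}$, which suffices. ∎

Finally, the pivots of the nodes bound the length of $I_Z(x)$ from below.

**Lemma 2.5.** *For admissible data on $Z\ne\emptyset$ and all $x>0$,*

$$\Omega(x):=\frac{|r^\infty(x)-r^0(x)|}{\sqrt{r^0(x)r^\infty(x)}}\ \ge\ \min_{z\in Z}p_z\cdot\min_{z\in Z}\frac{|x-z|}{x+z}.$$

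*Proof.* Put $x=e^s$ and $z_k=e^{s_k}$. We have $\Omega=|\det M|/\sqrt{M_{11}M_{12}M_{21}M_{22}}$ with $\det M=\prod_kw_k(1-z_k/x)$. Each $M_{ij}$ is a log-convex function of $s$. Hence $\Omega$ is a log-concave function of $s$ times $\prod_k\sinh(|s-s_k|/2)$. The degrees of the $M_{ij}$ add up to $2n-1$, so $\Omega$ stays away from $0$ as $s\to\pm\infty$.

If $z_k$ is ordered last, with parameter $w$, then $r^\infty=R_{Z-z_k}(x;w)$ and $r^0=R_{Z-z_k}(x;wz_k/x)$. Thus $\Omega/|s-s_k|\to p_{z_k}$ as $s\to s_k$.

Between two neighboring nodes, at distances $a$ and $b$ from $x$, consider

$$\Psi=\frac{2\sinh(a/2)\sinh(b/2)}{\sinh((a+b)/2)}=\frac2{\coth(a/2)+\coth(b/2)} .$$

The quotient $\Omega/\Psi$ is log-concave, and its limits at the two ends are the pivots of the two nodes. Hence $\Omega\ge\Psi\min p_z$.

Beyond an extreme node, at distance $a$ from $x$, take $\Psi=1-e^{-a}$. Then $\Omega/\Psi$ is log-concave on a half line and stays away from $0$ at infinity. It is therefore nondecreasing in $a$, and again $\Omega\ge\Psi\min p_z$.

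In both cases $\Psi\ge\tanh(\operatorname{dist}(x,z)/2)=|x-z|/(x+z)$ for the nearest node $z$. ∎

## 3. The effect of rounding errors and of noise

We first reduce rounding errors to errors in the data. This is the counterpart of [BBL22, Theorem 3.3], now for any order of the nodes and including the case where positivity is lost. We then pass from backward to forward errors.

### 3.1 Backward stability

When running (2.4) on $\mathbb E$ with nodes $Z\subset\mathbb E$, we *discard* a point $x$ as soon as the computed $t_k(x)$ is not a finite positive number, and we give it the pivot $0$. Discarding a node is a *breakdown*. For all remaining points, the pivot is computed from the product in (2.5).

**Lemma 3.1.** *For each run of (2.4) with $n$ nodes there are data $\tilde y$ with $\operatorname{dist}(\tilde y,y)\le5nu$ on $\mathbb E$ such that the following holds. If there is a breakdown, then $\tilde y$ is not admissible on $Z$. Otherwise, the computed $w_k$ are the exact parameters of $\tilde y$, and a point $x\notin Z$ is discarded if and only if $\tilde y(x)\notin I_Z(x)$. At the remaining points, the computed $t_n(x)$ is exact for $\tilde y$, and the computed pivot is at distance at most $Cn^2u$ from the pivot of $\tilde y$.*

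*Proof.* Let $t_k=t_k(x)$ and $w_k$ be the computed values, and $S_k=S_{z_k,w_k}(x;\cdot)$. Then

$$t_k=e^{\delta'}\,\frac{e^\delta w_kz_k/x-t_{k-1}}{t_{k-1}-w_k},\qquad|\delta|\le2u,\quad|\delta'|\le3u .$$

If $t_k$ is positive and finite, this reads $t_{k-1}=w_k(e^{-\delta'}t_k+e^\delta z_k/x)/(e^{-\delta'}t_k+1)$. Hence $\operatorname{dist}(t_{k-1},S_k(t_k))\le5u$. The maps $S_k$ do not increase distances, so these errors only add up.

We take $\tilde y(x)=S_1\circ\dots\circ S_n(t_n)$ at a point $x\notin Z$ which is not discarded, and $\tilde y(z_k)=S_1\circ\dots\circ S_{k-1}(w_k)$ at a node. If $x$ is discarded in step $k$, then $t_{k-1}$ is not strictly between $w_k$ and $e^\delta w_kz_k/x$. So some $t$ within distance $2u$ of $t_{k-1}$ is not strictly between $w_k$ and $w_kz_k/x$. We take $\tilde y(x)=S_1\circ\dots\circ S_{k-1}(t)$, which lies outside $I_{\{z_1,\dots,z_k\}}(x)$. After a breakdown, values not yet defined are left unchanged.

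Finally, $\log|B_z|$ is $1$-Lipschitz in $\log t$. Thus each of the $n$ factors in (2.5) is computed to within $Cnu$. ∎

### 3.2 Perturbation of volumes

Let $y,\tilde y$ be positive data, and put $\delta_z=\operatorname{dist}(\tilde y(z),y(z))$. Quantities belonging to $\tilde y$ carry a tilde.

**Lemma 3.2.** *We have*

$$|\tilde V(Z)-V(Z)|\le\sum_{\emptyset\ne Q\subset Z}V(Z\setminus Q)\prod_{z\in Q}\delta_z .$$

*Proof.* We use induction on the number of changed values. Let $V'$ be the volume for $\tilde y$ with one changed value, at $z$, reset to $y(z)$. By Lemma 2.3 and (2.6), $|\tilde V(Z)-V'(Z)|\le\delta_zV'(Z-z)$. The induction hypothesis bounds the right-hand side by the terms with $z\in Q$, and it bounds $|V'(Z)-V(Z)|$ by those with $z\notin Q$. ∎

Fix a threshold $\sigma>0$. For $Z\subset\mathbb E$ we consider the potential

$$\Phi(Z)=\sigma^{-|Z|}\,V(Z).$$

A *move* replaces $Z$ by one of the following sets $Z'$, where $z\in Z$ and $x\in\mathbb E\setminus Z$. Its *gain* is $\Phi(Z')/\Phi(Z)$.

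| move | $Z'$ | gain |
|---|---|---|
| deletion | $Z-z$ | $\sigma/p_z$ |
| insertion | $Z+x$ | $J_Z(x)/\sigma$ |
| exchange | $Z-z+x$ | $J_{Z-z}(x)/p_z$ |

Let $\Delta(Z)$ be the maximum of $1$ and the gains of all deletions. Let $\Gamma(Z)$ be the maximum of $1$ and the gains of all moves.

**Lemma 3.3.** *Let the data $y$ be the values of a function in $\mathcal S_*$, and put $\Delta=\Delta(Z)$, $\Gamma=\Gamma(Z)$.*

*(a) If $Y\subset Z$, then $\Delta(Y)\le\Delta$. If $Z'$ results from an insertion or an exchange, then $\Phi(Z'\setminus Q)\le\Gamma(4\Delta)^{|Q|}\Phi(Z)$ for all $Q\subset Z'$.*

*(b) If $q=\frac\Delta\sigma\sum_{z\in Z}\delta_z\le\frac12$, then $\tilde y$ is admissible on $Z$, and $\operatorname{dist}(\tilde p_z,p_z)\le Cq$ for $z\in Z$.*

*(c) If $q=\frac\Delta\sigma\sum_{z\in Z+x}\delta_z\le\frac12$, then the gain of any move which brings in $x$ changes by at most $Cq\,\Gamma$ when $y$ is replaced by $\tilde y$.*

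*Proof.* (a) The first claim follows from Lemma 2.4. It implies that

$$\Phi(Y\setminus Q)\le\Delta^{|Q|}\Phi(Y)\qquad(Q\subset Y\subset Z).\tag{3.1}$$

Next we show that $\Phi((Z\setminus Q)+x)\le\Gamma(4\Delta)^{\max\{|Q|-1,0\}}\Phi(Z)$ for $Q\subset Z$. For $|Q|\le1$ this is the definition of $\Gamma$. Otherwise take distinct $z,z'\in Q$ and put $Y=Z\setminus Q$. Inequality (2.8) also holds for $\Phi$, and with (3.1) it gives

$$\Phi(Y+x)\le2\Delta\,\Phi(Y+z+x)+2\Delta\,\Phi(Y+z'+x).$$

The bound follows by induction. It yields the second claim of (a) if $x\notin Q$, and (3.1) yields it if $x\in Q$.

(b) Lemma 3.2 and (3.1) give $|\tilde\Phi(Y)-\Phi(Y)|\le(e^q-1)\Phi(Y)$ for all $Y\subset Z$, where $e^q-1<2/3$.

(c) Lemma 3.2 and (a) give $|\tilde\Phi(Z')-\Phi(Z')|\le(e^{4q}-1)\,\Gamma\,\Phi(Z)$. Combine this with the estimate for $Y=Z$ in (b). ∎

Thus positivity cannot be lost as long as all $p_z$ exceed $Cn(\eta+nu)$. This is a rigorous form, for the recurrence (2.4), of the observation in [BBL22, Remark 3.4]. The following lemma plays the role of a bound for the Lebesgue constant.

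**Lemma 3.4.** *Let $f\in\mathcal S_*$ satisfy $\Gamma(Z)\le4$. Let $\tilde y$ be data on $Z$ such that $\delta=\sum_{z\in Z}\operatorname{dist}(\tilde y(z),f(z))\le\sigma/C_1$, with a sufficiently large absolute constant $C_1$. Then there is $F\in\mathcal S_*$ with*

$$F=\tilde y\ \text{ on }Z,\qquad\operatorname{dist}(F,f)\le5\delta\ \text{ on }\mathbb E,$$

*whose tail with respect to $Z$ is a constant multiple of that of $f$.*

*Proof.* Let $\delta>0$. We deform $f$ continuously, treating one node $z$ after the other. Order $z$ last and multiply the last parameter by $e^\lambda$, keeping the tail. The function stays in $\mathcal S_*$, and its values on $Z-z$ do not change. As $\lambda$ varies, its logarithm moves monotonically with speed $p_z$ at $z$, and with speed $J_{Z-z}(x)$ at $x\in\mathbb E\setminus Z$. Here the pivots are those of the current function. We move in the direction of $\tilde y(z)$, and stop when this value is reached.

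As long as the current function is within $6\delta$ of $f$ on $\mathbb E$, Lemma 3.3 applies with $q\le28\delta/\sigma$. For large $C_1$, all its gains are then at most $5$, that is, $p_z\ge\sigma/5$ and $J_{Z-z}(x)\le5p_z$. So the total displacement at any point of $\mathbb E$ is at most $5\delta$. By continuity the distance $6\delta$ is never attained, and each target is reached for a finite $\lambda$. The tail changes only through the reorderings. ∎

## 4. The computation of a near-best approximant

The algorithm first increases $\Phi$ until no move has a large gain. All pivots on $\mathbb E$ are then $\mathcal O(\sigma)$, so at each sample point $f$ is close to $r^0$ or to $r^\infty$. However, which of the two is close may change along a long interval. A second stage therefore adds one node at each change.

For this stage we split $[c,d]$ into *cells*, that is, subintervals whose end points lie in $\mathbb E$ and are at a distance between $1/5$ and $1/2$. This is possible by (1.3) and $d\ge2c$.

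**Algorithm 4.1.** Given $\mathbb E$, $y$ and $\tau$, put $\sigma=10^{-4}\tau$ and $Z=\emptyset$.

1. Compute the gains of all moves, by running (2.4) on $\mathbb E$ with the nodes $Z$ and with the nodes $Z-z$ for each $z\in Z$. If some deletion has gain $\ge2$, carry it out. Otherwise, if the largest gain is $\ge2$, carry out a move with this gain. Repeat until no move is made.
2. In the interior of each cell, choose a *test point* $\xi\in\mathbb E$ maximizing $\min_{z\in Z}|\xi-z|/(\xi+z)$. Evaluate $r^0(\xi)$ and $r^\infty(\xi)$ by (2.2), and compute
$$\hat\psi(\xi)=\frac{y(\xi)-r^0(\xi)}{r^\infty(\xi)-r^0(\xi)} .$$
Mark $\xi$ as *high* if $\hat\psi(\xi)\ge0.99$, and as *low* if $\hat\psi(\xi)\le0.01$. Whenever two consecutive marked points are of opposite kinds, select the test point between them at which $\hat\psi$ is closest to $1/2$. Let $X$ be the set of selected points.
3. Put $t_*=\infty$ if there is a marked point and the rightmost one is high, and $t_*=0$ otherwise. Continue the run of (2.4) for $Z$ with the nodes $X$, and let $\tilde r=R_{Z\cup X}(\cdot\,;t_*)$.
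4. Convert $\tilde r$ into a fraction $r$ of the form (1.2), as in Lemma 4.5.

In this section we assume the hypotheses of Theorem 1.1, and we write

$$\epsilon=E_m+\eta+mu,\qquad\vartheta=m^2\epsilon/\sigma\le10^4/C_0 .$$

By choosing $C_0$ large, we make $\vartheta$ smaller than each of the finitely many absolute constants required below. We fix $r^*\in\mathcal R_{m-1,m}$ with $\operatorname{dist}(r^*,f)\le C\epsilon$ on $[c,d]$.

### 4.1 Increasing the volume

**Proposition 4.2.** *Step 1 has no breakdown and makes at most $4m\ell$ moves. All sets visited have at most $2m$ points. The final set $Z$ is nonempty and satisfies $\Gamma(Z)\le3$ for the exact values of $f$.*

*Proof.* Here $\Phi$, $\Delta$ and $\Gamma$ refer to $f$. We show by induction that

$$|Z|\le2m,\qquad\Delta(Z)\le12,\tag{4.1}$$

which is true for $Z=\emptyset$. Given (4.1), Lemma 3.1 allows us to apply Lemma 3.3 to each run of (2.4), with $q\le C\vartheta$. Thus there is no breakdown. The gains of deletions are computed with relative error at most $1/10$, and all gains with absolute error at most $\Gamma(Z)/10$.

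A deletion made by the algorithm therefore has true gain at least $2/1.1>16/9$. It preserves (4.1) by Lemma 3.3(a).

If another move $Z\to Z'$ is made, then $\Delta(Z)\le20/9$. The computed gain of this move is at least $\max\{2,0.9\,\Gamma(Z)\}$, so its true gain is at least $\max\{16/9,0.8\,\Gamma(Z)\}$. For $z\in Z'$, Lemma 3.3(a) gives

$$\Phi(Z'-z)\le4\Delta(Z)\Gamma(Z)\Phi(Z)\le5\Delta(Z)\Phi(Z'),$$

whence $\Delta(Z')\le12$. By Lemma 3.3(b), the values of $r^*$ are then admissible on $Z'$. Lemma 2.2 excludes $|Z'|=2m+1$, which proves (4.1).

The potential starts at $1$, never exceeds $\sigma^{-2m}$, and grows by a factor at least $16/9>e^{1/2}$ in each move. This bounds the number of moves. At the end $\Gamma(Z)\le20/9$, whereas $\Gamma(\emptyset)=1/\sigma>3$. ∎

### 4.2 Terminating the continued fraction

**Proposition 4.3.** *Steps 2 and 3 have no breakdown, $|Z|+|X|\le2m$, and $\operatorname{dist}(\tilde r,f)\le\tau/10$ on $\mathbb E$.*

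*Proof.* By Lemmas 3.1 and 3.4, the computed parameters for $Z$ are the exact parameters of some $F\in\mathcal S_*$ with

$$\operatorname{dist}(F,f)\le C\epsilon\ \text{ on }Z,\qquad\operatorname{dist}(F,f)\le Cm\epsilon\ \text{ on }\mathbb E .$$

From now on, $R_Z$, $r^0$, $r^\infty$ and the pivots refer to $F$. By Lemma 3.3 we have $\Gamma(Z)\le4$ for $F$, and in particular

$$J_Z(x)\le4\sigma\quad(x\in\mathbb E\setminus Z),\qquad p_z\ge\sigma/4\quad(z\in Z).\tag{4.2}$$

Let $g$ be the tail of $F$, and put $\chi=g/h$ with $h$ from (2.3). Then

$$F=\frac{r^0+\chi r^\infty}{1+\chi},\qquad\psi:=\frac{F-r^0}{r^\infty-r^0}=\frac\chi{1+\chi},\qquad J_Z=\psi(1-\psi)\frac{|r^\infty-r^0|}F .\tag{4.3}$$

Since $g,h\in\mathcal S$, the function $\log\chi$ is $1$-Lipschitz in $\log x$.

*(i) The test points.* Let $n_\xi$ be the number of nodes in the interior of the cell of $\xi$. This cell contains a node-free open interval of logarithmic length $1/(5(n_\xi+1))$. By (1.3), the middle half of that interval contains a point of $\mathbb E$. Hence Lemma 2.5 and (4.2) give

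$$\frac{|r^\infty(\xi)-r^0(\xi)|}{\max\{r^0(\xi),r^\infty(\xi)\}}\ge\frac12\min\{1,\Omega(\xi)\}\ge\frac\sigma{C(n_\xi+1)} .\tag{4.4}$$

The values $r^0(\xi)$ and $r^\infty(\xi)$ are computed without subtraction by nonexpansive maps, and thus to within $Cmu$. Also $\operatorname{dist}(y,F)\le Cm\epsilon$. It follows that $|\hat\psi(\xi)-\psi(\xi)|\le C\vartheta\le10^{-5}$. So a high point has $\chi\ge98$, and a test point with $\chi\ge100$ is high. The same holds for low points, with $1/\chi$ in place of $\chi$.

From one test point to the next, $\log\chi$ changes by at most $1$. Between a high and a low point there is thus a test point with $|\log\chi|\le1/2$. Consequently $X$ is well defined, and $1/2\le\chi\le2$ on $X$. By (4.3), (4.4) and $\sum n_\xi\le2m$, every $X'\subset X$ with $|X'|\le2m$ satisfies

$$\sum_{x\in X'}\frac1{J_Z(x)}\le\frac{Cm}\sigma .\tag{4.5}$$

*(ii) The set $X$ is well conditioned for the tail.* Let $x_1<x_2<\cdots$ be the points of $X$. There is a marked point between $x_i$ and $x_{i+1}$. On one side of it $\chi$ grows by a factor at least $49$, and on the other side it falls by such a factor. Where $\chi$ grows, $xg=\chi\cdot xh$ grows at least as much. Where $\chi$ falls, $g=\chi h$ falls at least as much. Since $xg$ and $g$ are monotone, we obtain

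$$x_{i+1}g(x_{i+1})\ge49\,x_ig(x_i),\qquad g(x_{i+1})\le g(x_i)/49 .$$

Therefore, for $i<k$,

$$0<P_g(x_i,x_k)\le\sqrt{\frac{x_ig(x_i)}{x_kg(x_k)}}+\sqrt{\frac{g(x_k)}{g(x_i)}}\le2\cdot7^{-(k-i)} .$$

The matrix $(P_g(x_i,x_k))$ has unit diagonal, so by Gershgorin's theorem its eigenvalues are at least $1/3$. The diagonal entries of its inverse are thus at most $3$. By Lemma 2.3 and $T\le1$, all nodes of $X$ have pivots $\ge1/3$ for the data $g$. As no pivot exceeds $1$, we conclude that

$$\Gamma(X')\le3\quad\text{for the data }g,\text{ the threshold }1,\text{ and all }X'\subset X.\tag{4.6}$$

*(iii) The number of nodes.* Suppose that $|Z|+|X|>2m$, and choose $X'\subset X$ with $|Z|+|X'|=2m+1$. Lemma 3.4, applied to $F$, gives $F^*\in\mathcal S_*$ with $F^*=r^*$ on $Z$ and $\operatorname{dist}(F^*,F)\le Cm\epsilon$ on $\mathbb E$. Its tail $g^*$ is a constant multiple of $g$, and so also satisfies (4.6).

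By Lemma 3.3(c), the pivots of $F^*$ and $F$ at $x\in X'$ differ by at most $Cm\epsilon=C\vartheta\sigma/m$. Hence (4.5) also holds for $F^*$. Since $\operatorname{dist}(r^*,F^*)\le Cm\epsilon$ on $\mathbb E$, we may apply (2.7). It shows that the first $|Z|$ steps of (2.4), in exact arithmetic, turn the data $r^*$ into positive values $t(x)$ with

$$\sum_{x\in X'}\operatorname{dist}(t(x),g^*(x))\le Cm\epsilon\cdot\frac{m}\sigma=C\vartheta .$$

By (4.6) and Lemma 3.3(b), these values are admissible on $X'$. Then $r^*$ is admissible on $Z\cup X'$, contrary to Lemma 2.2.

*(iv) The remaining parameters.* We can now use (4.5) with $X'=X$. By Lemma 3.1 and (2.7), no point of $X$ is discarded in the first $|Z|$ steps. Moreover, the computed values $t(x)$ after these steps satisfy $\sum_{x\in X}\operatorname{dist}(t(x),g(x))\le C\vartheta$.

The remaining steps are a run of (2.4) for these values, with nodes $X$. Its backward errors add up to at most $Cm^2u\le C\vartheta$. By (4.6) and Lemma 3.4, the perturbed values are those of some $G\in\mathcal S_*$ with

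$$\operatorname{dist}(G,g)\le C\vartheta\le\log2\quad\text{on }\mathbb E .$$

So there is no breakdown, and $\tilde r(x)=R_Z(x;\hat g(x))$, where $\hat g=R_X(\cdot\,;t_*)$ is formed with the exact parameters of $G$. If $X=\emptyset$, this is to be read as $G=g$ and $\hat g\equiv t_*$.

*(v) The error.* The difference $\hat g-G$ has the sign of $\prod_i(x-x_i)$ if $t_*=\infty$, and the opposite sign if $t_*=0$. The marked points in one component of $[c,d]\setminus X$ are all of the same kind, and the kinds alternate from one component to the next. By the choice of $t_*$, we thus have $\hat g\ge G$ on components with high points, and $\hat g\le G$ on components with low points.

Let $x\in\mathbb E\setminus Z$ and $\theta=\hat g(x)/g(x)\in[0,\infty]$. If $\chi(x)>200$, then the test point in the cell of $x$ is high, and it lies in the same component as $x$. Hence $\theta\ge1/2$. In the same way, $\chi(x)<1/200$ implies $\theta\le2$.

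We obtain $\tilde r$ from $F$ by replacing $\chi$ with $\theta\chi$ in (4.3). This gives

$$\Bigl|1-\frac{\tilde r}F\Bigr|=J_Z\,\frac{(1+\chi)\,|\theta-1|}{1+\theta\chi}.$$

The last fraction is at most $\min\{1+1/\chi,\ \theta-1\}$ if $\theta\ge1$, and at most $\min\{1+\chi,\ 1/\theta-1\}$ if $\theta\le1$. In every case it is at most $201$. By (4.2), and since $\tilde r=F$ on $Z$, we get $|1-\tilde r/F|\le804\,\sigma$ on $\mathbb E$. Hence $\operatorname{dist}(\tilde r,f)\le0.09\,\tau+Cm\epsilon\le\tau/10$ on $\mathbb E$. ∎

### 4.3 From the grid to the interval, and the Stieltjes form

The computed parameters are positive, so $\tilde r$ belongs to $\mathcal S$ whatever the rounding errors were. This excludes spurious poles and controls the error between the sample points.

**Lemma 4.4.** *If (1.3) holds and $r\in\mathcal S$, then*

$$\max_{[c,d]}\operatorname{dist}(r,f)\le2\max_{\mathbb E}\operatorname{dist}(r,f)+3\cdot12^{-\ell}.$$

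*Proof.* Functions in $\mathcal S$ have no zeros off $(-\infty,0]$, and their argument lies in $(-\pi,0]$ in the upper half plane. Thus $\varphi(s)=\log(r(e^s)/f(e^s))$ is analytic for $|\operatorname{Im}s|<\pi$, with $|\operatorname{Im}\varphi|\le\pi$. For $k\ge1$, its $k$th Taylor coefficient at a real point is therefore at most $2\pi\cdot\pi^{-k}$ in modulus.

Consider a cell, as an interval in the variable $s$. The Taylor polynomial $Q$ of degree $\ell$ at its midpoint differs from $\varphi$ on the cell by at most $2\pi\sum_{k>\ell}(4\pi)^{-k}\le12^{-\ell}$. Markov's inequality gives $\|Q'\|\le10\,\ell^2\|Q\|$ in the maximum norm of the cell. Each point of the cell is within $1/(20\ell^2)$ of a sample point in the cell. So $\|Q\|$ is at most twice the maximum of $|Q|$ at these sample points, and the claim follows. ∎

The conversion to (1.2) needs no subtraction. It is a relative of the differential qd algorithm [FP94].

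**Lemma 4.5.** *From $n\ge1$ nodes, positive parameters and $t_*\in\{0,\infty\}$, one computes in $\mathcal O(n^2)$ floating point operations a positive Stieltjes fraction $r$ with $n$ coefficients such that $\operatorname{dist}(r(x),R_Z(x;t_*))\le Cn^2u$ for all $x>0$.*

*Proof.* Put $U_a(t)=a+t$ and $L_a(t)=1/(ax+1/t)$. A fraction (1.2) is an alternating composition of such maps, ending in $U_a(0)$ or $L_a(\infty)$. For a fixed node $z$ let $\Sigma_{w,v}(t)=S_{z,w}(x;t/v)$. Direct calculation gives

$$\begin{aligned}
\Sigma_{w,v}\circ U_a&=U_{a'}\circ\Sigma_{w',v'},& v'&=v+a,& w'&=wv/v',& a'&=wa/v',\\
\Sigma_{w,v}\circ L_a&=L_{a'}\circ\Sigma_{w',v'},& v'&=v/(1+avz),& w'&=w(1+avz),& a'&=av/w',
\end{aligned}$$

as well as $\Sigma_{w,v}(\infty)=U_w(0)$ and $\Sigma_{w,v}(0)=L_{1/(wz)}(\infty)$.

For $k=n,\dots,1$, we use these rules to move $S_{z_k,w_k}=\Sigma_{w_k,1}$ through the fraction obtained so far, which lengthens it by one term. All maps involved are nonexpansive for $\operatorname{dist}$, in $t$ and in each of the parameters $a,v,w$. Each of the $n(n+1)/2$ replacements computes its new parameters to within $Cu$. It therefore changes the whole composition by at most $Cu$. ∎

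*Proof of Theorem 1.1.* By Propositions 4.2 and 4.3 there is no breakdown, and $r$ has at most $2m$ coefficients. At most $m$ of them are multiplied by $x$, so $r\in\mathcal R_{m,m}$. Lemmas 4.4 and 4.5 give

$$\operatorname{dist}(r,f)\le\tau/5+3\sigma+Cm^2u\le\tau/3\quad\text{on }[c,d].$$

Step 1 makes at most $4m\ell+1$ passes of $\mathcal O(Nm^2)$ operations each, and this dominates the cost. ∎

**Corollary 4.6.** *Let $f,c,d,m$ and the data be as in Theorem 1.1, with (1.3) satisfied for $\tau=u$. Suppose that $C_0m^2(E_m+\eta+mu)\le1$. Without knowing $E_m$ or $\eta$, one computes in $\mathcal O(Nm^3\log^2(2/u))$ floating point operations a positive Stieltjes fraction $r\in\mathcal R_{m,m}$ with*

$$\|1-r/f\|_{L^\infty([c,d])}\le C\,m^2\,(E_m+\eta+mu).$$

*Proof.* Run Algorithm 4.1 for all $\tau=2^{-k}\in[u,1]$. Abandon a run if it breaks down or cannot carry out a step, if it uses more than $2m$ nodes, or if it makes more than $4m\ell$ moves. Among the results, keep the one with the smallest computed value of $\max_{\mathbb E}\max\{r/y,y/r\}$.

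By Theorem 1.1, a run with some $\tau\le\min\{1,2C_0m^2\epsilon\}$ succeeds. The fractions are evaluated to within $Cmu$. So the one we keep satisfies $\operatorname{dist}(r,f)\le\tau/3+C\epsilon$ on $\mathbb E$. It lies in $\mathcal S$ by (2.1), and Lemma 4.4 applies. ∎

For example, if $\eta=\mathcal O(u)$, the a priori bound of [BBL22] shows that $E_m\le u$ for some $m=\mathcal O(\log(d/c)\log(1/u))$. For this $m$ the computed approximant has relative error $\mathcal O(m^3u)$, provided that $m^3u$ is small.

## 5. Matrix arguments

The evaluation of a Thiele fraction at $A$ involves products with the indefinite matrices $A-z_jI$. In finite precision, the factors of these products no longer commute. The fraction (1.2), evaluated from the bottom up, needs only sums, positive multiples and inverses of positive definite matrices. These operations do not increase the metric of Thompson [Tho63],

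$$\operatorname{dist}(Y,Y')=\min\{\lambda\ge0:\ e^{-\lambda}Y\preceq Y'\preceq e^\lambda Y\},$$

whether or not the matrices commute. More precisely, inversion and scaling are isometries, and the distance between two sums is at most the larger of the distances between corresponding summands. The same principle is familiar for Riccati recursions [Bou93].

We say that a matrix arithmetic has *accuracy* $\omega$ if the result of each of these three operations can be obtained as follows: perturb the operands, perform the exact operation, and perturb the result. All perturbations are to be symmetric, and of relative size at most $\omega$ in the spectral norm.

**Theorem 5.1.** *Let $r$ be computed under the hypotheses of Theorem 1.1. Let $A$ be symmetric, with spectrum in $[c,d]$ and condition number $\kappa$. Evaluate (1.2) at $A$ from the bottom up, in an arithmetic of accuracy $\omega\le1/(100m\kappa)$. Then all intermediate matrices are positive definite, and the result $Y$ satisfies*

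$$\|I-f(A)^{-1/2}\,Y\,f(A)^{-1/2}\|\le\tau+210\,m\,\kappa\,\omega .$$

*Proof.* There are at most $6m$ operations. By (2.1), each exact intermediate matrix has the form $\phi(A)$ or $\phi(A)^{-1}$ with $\phi\in\mathcal S$. Its condition number is therefore at most $\kappa$. A matrix within distance $1$ of it has condition number at most $e^2\kappa$. A perturbation of relative size $\omega$ moves such a matrix by at most $-\log(1-e^2\kappa\omega)\le8\kappa\omega$.

By induction, after $j$ operations every computed matrix is within $16j\kappa\omega\le1$ of its exact counterpart. Hence $\operatorname{dist}(Y,f(A))\le\tau/3+96m\kappa\omega$. It remains to use $e^\lambda-1\le2.1\lambda$ for $0\le\lambda\le4/3$. ∎

The same bound follows for $\|Y-f(A)\|/\|f(A)\|$. A term of order $\kappa\omega$ cannot be avoided in Theorem 5.1: for $f(x)=x^{-1/2}$, replacing $A$ by $A+\omega\|A\|I$ already moves $f(A)$ by $\frac12\log(1+\kappa\omega)$.

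If $A$ is a Toeplitz matrix, all exact intermediate matrices have displacement rank $\mathcal O(m)$. So (1.2) can be evaluated in the Toeplitz-like arithmetic of [BBL22, §4], with at most $2m$ inversions, as for the Thiele fraction. Theorem 5.1 reduces the error analysis to that of a single structured operation, compression included. We do not prove that any particular fast Toeplitz solver has a small $\omega$.

## 6. Conclusion

For Markov functions on a real interval, near-best rational approximation needs no extended precision. The losses caused by the choice of nodes, by noise and by rounding are bounded by fixed powers of the degree, uniformly in the function and in the interval. The computed approximant has all its poles in $(-\infty,0]$, and the errors made in evaluating it at a positive definite matrix accumulate only additively.

We have not optimized the constants or the operation count, we report no numerical experiments, and we do not claim that the powers $m^2$ and $m^3$ are sharp. Our proof uses deletions and exchanges of nodes, so it does not establish the stability of the greedy Thiele method or of AAA. Complex sample sets and nonsymmetric matrix arguments are not covered either.
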